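# When Does Compliance Information Help? A Trichotomy for Confounded Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits that choose among $k$ recommendations, each of which leads a patient to take one of $m$ treatments. Compliance rates are unknown, and compliance may be arbitrarily confounded with outcomes. We classify all sets of compliance behaviors by the worst-case value of observing the treatment taken. A learner that ignores this observation always has minimax regret $\Theta(\sqrt{kT})$. For a learner that uses it there are exactly three possibilities: the dependence on $k$ drops to logarithmic, or it becomes an additive term $\Theta(k\log(1+T/k))$, or nothing is gained. Simple forbidden patterns decide which case holds. In the first case the regret is $O(T^{m/(m+1)}\log^{1/(m+1)}k)$, and the exponent of $T$ is optimal for every $m$. The upper bounds hold for arbitrary sequences of patients, and the lower bounds for i.i.d. patients.

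## 1 Introduction

The same advice can be given in many ways. An app that encourages stroke survivors to take aspirin can vary the wording, timing and insistence of its reminders. Each variant persuades a different group of people, and aspirin may help one group and harm another. The app therefore faces a bandit with very many arms, although there are only two treatments. Does it learn faster if it sees who takes the pill?

Della Penna, Reid and Balduzzi (2016) introduced bandits with this kind of compliance information. They showed that crediting rewards to the treatment taken can cause linear regret, because the people who take a treatment differ from those who refuse it. Their hybrid algorithms are designed to retain the guarantees of the `Chosen` protocol, which ignores compliance. Their analysis leaves open when those guarantees can be improved, and they explicitly leave contexts to future work. We answer the first question for every set of compliance behaviors, and obtain the contextual version as a corollary.

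**Outline.** Section 2 defines the setting and states the trichotomy. Section 3 proves the upper bounds. Its main step is an inequality that bounds an unobservable quantity, the fraction of patients who would respond differently to two recommendations, by observable treatment rates. Section 4 proves the lower bounds and shows that the exponent $m/(m+1)$ is sharp.

**Comparison with other bandit settings.** Our objective is the intent-to-treat regret of Kallus (2018), called recommendation welfare by Della Penna (2026). In causal bandits, a variable observed after the action removes the polynomial dependence on $k$ if it is unconfounded with the reward and its law under each arm is known (Lu et al., 2020). Adapting to possible confounding has an unavoidable price, and completely unknown laws permit no worst-case gain (Bilodeau et al., 2022; Liu et al., 2024). We make neither assumption. We only restrict which behaviors are possible, as the monotonicity condition of Imbens and Angrist (1994) does.

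General theories express regret or learnability through variational quantities (Foster et al., 2021, 2022; Hanneke and Wang, 2026). They do not say which rates can arise from compliance, or which behaviors produce them. For general reward classes, no combinatorial dimension characterizes learnability (Brukhim et al., 2025).

The closest concrete results concern ordered actions. Okoroafor et al. (2023) estimate the distribution of adversarial thresholds from one comparison per round, with logarithmic dependence on $k$. Zuo (2026) studies sums of two monotone losses. With one query per round, he proves regret $\Theta(\sqrt{kT})$ when only the sum is seen, and $\Omega(\min\{\sqrt{kT},T^{2/3}\})$ when both parts are seen. Our lower bounds for a single ladder are analogues of these. His upper bounds with logarithmic dependence on $k$ use two queries per round.

## 2 Models of Noncompliance

We start with an informal example. Order the reminders by insistence. Half of the patients take aspirin from level $z$ onwards and are helped by it. The other half take it from level $z+1$ onwards and are harmed by the same amount. All levels except $z$ have the same mean reward, so `Chosen` must try them one by one. A learner that sees compliance finds $z$ by binary search.

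Now add an equal number of defiers, for whom the roles of aspirin and control are exchanged. The treatment taken becomes a fair coin at every level, and the search is lost. We will see that this is one of only two ways in which compliance information can become worthless.

### 2.1 Formal setting

**Definition 1 (compliance structure).** Let $\mathcal X$ be an infinite set of recommendations and $[m]$ a set of $m\ge2$ treatments. A *compliance structure* is a set $\mathcal C$ of *behaviors* $\nu:\mathcal X\to[m]$ such that any two recommendations are distinguished by some behavior. A *patient* is a pair $(\nu,y)\in\mathcal C\times[0,1]^m$. A *population* is a distribution over patients.

Recommendations that no behavior distinguishes are the same arm, and can be merged. As in Della Penna et al. (2016), advice affects outcomes only through the treatment, and the dependence between $\nu$ and $y$ is unrestricted.

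**Definition 2 (regret).** The learner knows $\mathcal C$, a horizon $T$ and a finite *menu* $S\subset\mathcal X$. Patients $(\nu_t,y_t)$ are fixed in advance and hidden. On round $t$ the learner chooses $c_t\in S$, the patient takes $a_t=\nu_t(c_t)$, and the reward is $r_t=y_t(a_t)$. The regret is
$$\max_{z\in S}\sum_{t=1}^T y_t(\nu_t(z))-\mathbb E\sum_{t=1}^T r_t .$$
Let $R_{\rm aware}(k,T)$ be the supremum, over menus of size at most $k$, of the minimax regret when $(a_t,r_t)$ is observed. Define $R_{\rm chosen}(k,T)$ likewise when only $r_t$ is observed.

### 2.2 Compliance patterns

A word *occurs* on a sequence $x_1,\dots,x_n$ of distinct recommendations if it equals $\nu(x_1)\cdots\nu(x_n)$ for some $\nu\in\mathcal C$.

**Definition 3 (patterns).** Let $a\ne b$ be treatments. The sequence is

- an *$(a,b)$-star* if $a^{i-1}b\,a^{n-i}$ occurs for all $1\le i\le n$;
- a *masked* $(a,b)$-star if, in addition, $b^n$ occurs;
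- an *$(a,b)$-ladder* if $a^ib^{n-i}$ occurs for all $0\le i\le n$;
- a *defiant ladder* if the pairs $(a,b)$ for which it is a ladder contain a directed cycle.

In a star, each recommendation has patients who respond to it alone. The star is masked when always-takers are also possible. For $m=2$, a defiant ladder has both compliers and defiers at every rung. Each pattern passes to subsequences. We say that $\mathcal C$ has *large* patterns of a given kind if it has them of every length.

**Definition 4 (types).** A structure has

- **type I** if it has neither large stars nor large defiant ladders;
- **type II** if it has large stars, but neither large masked stars nor large defiant ladders;
- **type III** if it has large masked stars or large defiant ladders.

Every structure has exactly one type.

**Example 1 (no defiers; type I).** Suppose that, for each pair $x,x'$, the switches $\nu(x)\to\nu(x')$ with $\nu(x)\ne\nu(x')$ form an acyclic graph. Then there is no star or defiant ladder of length two. This covers Imbens–Angrist monotonicity. It also covers incentives $x\in\mathbb R^m$ offered to patients who maximize $v_a+x_a$ for a private $v$, with a fixed tie-breaking order: every switch strictly increases $x'_a-x_a$.

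**Example 2 (selective patients; type II).** There are two treatments, and each patient takes aspirin in response to at most $s\ge1$ messages.

**Example 3 (type III).** Add always-takers to Example 2. Alternatively, allow both increasing and decreasing thresholds on $\mathcal X=\mathbb N$.

### 2.3 The value of compliance information

Logarithms are natural, and $C$ denotes constants that depend only on the structure.

**Theorem 1 (trichotomy).** *Let $2\le k\le T$. Every compliance structure satisfies*
$$\tfrac1{32}\sqrt{kT}\le R_{\rm chosen}\le\sqrt{2kT},\qquad \tfrac1{48}\min\{\sqrt{kT},T^{2/3}\}\le R_{\rm aware}\le\sqrt{2kT}.$$
*Moreover:*

- *In type I, $\;R_{\rm aware}\le C\,T^{\frac m{m+1}}(\log k)^{\frac1{m+1}}$. This also holds for $k>T$.*
- *In type II, $\;\frac1{48}k\log(1+\frac Tk)\le R_{\rm aware}\le38\,k\log(1+\frac Tk)+C\,(T\log T)^{\frac m{m+1}}$.*
- *In type III, $\;R_{\rm aware}\ge\frac1{32}\sqrt{kT}$.*

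*All lower bounds hold for i.i.d. patients.*

*Proof.* The $k$-armed adversarial bandit with rewards in $[0,1]$ has minimax regret at most $\sqrt{2kT}$ (Lattimore and Szepesvári, 2019). The other upper bounds are Proposition 1, and the lower bounds are Propositions 2–4. ∎

The table gives two consequences. The first column fixes the number $n=T/k$ of patients per recommendation and lets $k\to\infty$. Its constants are absolute. The second column shows that, for two treatments, the type determines the regret at all $k\le T$ up to powers of $\log T$.

| | Regret per patient, any $m$ | Total regret, $m=2$ |
|---|---|---|
| Aware, type I | $0$ | $\min\{\sqrt{kT},\,T^{2/3}\}$ |
| Aware, type II | $\Theta(\log(1+n)/n)$ | $\min\{\sqrt{kT},\,k+T^{2/3}\}$ |
| Aware, type III | $\Theta(1/\sqrt n)$ | $\sqrt{kT}$ |
| `Chosen`, any type | $\Theta(1/\sqrt n)$ | $\sqrt{kT}$ |

## 3 Algorithms

With two treatments and no defiers, the fraction of patients who respond differently to two recommendations equals the difference in their treatment rates. The mean reward is then a Lipschitz function of the treatment rate, as in the marginal treatment effect model of Heckman and Vytlacil (2005). Types I and II allow defiers, so this identity fails. We show that a substitute holds somewhere inside every sufficiently large set of recommendations, and that this is enough for Thompson sampling.

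### 3.1 Counting switchers

The first lemma is a Ramsey argument. Stars come from active learning (Hanneke and Yang, 2015), and Li et al. (2022) used Ramsey's theorem to extract stars and thresholds from binary classes.

**Lemma 1 (skeletons).** *For all $h\ge2$ and $N\geq1$ there is an $H$ with the following property. Every set of $H$ recommendations contains a sequence $\xi$ of length $h$ and distinct $u_1,\dots,u_N$ such that each $\nu\in\mathcal C$ has a "skeleton" $s_0,\dots,s_N\in[m]$ satisfying:*

1. *if $s_{j-1}\ne s_j$, then $\xi$ is an $(s_{j-1},s_j)$-ladder;*
2. *if $s_{j-1}=s_j\ne\nu(u_j)$, then $\xi$ is an $(s_j,\nu(u_j))$-star.*

*In particular, every structure has large stars or large ladders.*

*Proof.* Order the set, and color each subsequence of length $h$ by the set of words that occur on it. There are at most $2^{m^h}$ colors. If $H$ is large, Ramsey's theorem gives a sequence
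$$G_0,\ u_1,\ G_1,\ \dots,\ u_N,\ G_N,\qquad |G_j|=mh,$$
all of whose subsequences of length $h$ have the same color. Let $\xi$ be one of them. Given $\nu$, let $s_j$ be a value that it takes at least $h$ times on $G_j$. In either case of the lemma, each required word is spelled by $\nu$ on a subsequence of $G_{j-1},u_j,G_j$, so it occurs on $\xi$.

For the last claim take $N=2$ and a behavior with $\nu(u_1)\ne\nu(u_2)$. One of the two cases must apply. ∎

For a population, write $p_x$ for the law of $\nu(x)$. Write $\mathrm{TV}$ for total variation distance.

**Lemma 2 (switching inequality).** *Let $\mathcal C$ have type I or II. There is an $H$ such that, for every set $Z$ of $H$ recommendations, there are distinct $z,z'\in Z$ and a set $P\subseteq[m]$ with these properties.*

1. *In type I, $P$ is empty. In type II, no behavior is constant on $Z$ with a value in $P$.*
2. *Every population satisfies*
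$$\Pr[\nu(z)\ne\nu(z')]\le p_z(P)+2m\max_{u,v\in Z\setminus\{z\}}\mathrm{TV}(p_u,p_v)+8m^3\max_{u\in Z\setminus\{z\}}p_u(P).$$

In type I the right side does not involve $z$. The learner can therefore evaluate $z$ without ever recommending it.

*Proof.* Choose $h$ so that there is no defiant ladder or masked star of length $h$ and, in type I, no star of length $h$. Apply Lemma 1 with $N=4m(m-1)+2$. Let $P$ be the set of $b$ such that $\xi$ is an $(a,b)$-star for some $a$. Property 1 follows.

Since $\xi$ is not a defiant ladder, we can relabel the treatments so that $a<b$ whenever $\xi$ is an $(a,b)$-ladder. Every skeleton is then nondecreasing. Call $u_j$ a *jump* if $s_{j-1}<s_j$. There are at most $m-1$ jumps, and at any other $u_j$ we have $\nu(u_j)=s_j$ or $\nu(u_j)\in P$.

Split $u_1,\dots,u_N$, in order, as
$$L_2,\dots,L_m,\quad z,\ z',\quad U_2,\dots,U_m,\qquad |L_a|=|U_a|=2m,$$
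and put
$$D_a=\frac{|\{u\in U_a:\nu(u)\ge a\}|-|\{u\in L_a:\nu(u)\ge a\}|}{2m}.$$
We claim that every behavior satisfies
$$\mathbb 1[\nu(z)\ne\nu(z')]\le\mathbb 1[\nu(z)\in P]+2\sum_{a=2}^mD_a+2m\sum_{u_j\ne z}\mathbb 1[\nu(u_j)\in P].\tag{1}$$
Taking expectations gives property 2, because $N-1\le4m^2$.

If the last sum in (1) is nonzero, the right side is at least $2m-2(m-1)=2$. So assume that it vanishes. Define $\bar D_a$ like $D_a$, with $s_j$ in place of $\nu(u_j)$. Monotonicity gives $\bar D_a\ge0$. On the blocks, $\nu$ and its skeleton differ only at jumps. The blocks are disjoint, so
$$\sum_a|D_a-\bar D_a|\le\frac{m-1}{2m}<\frac12.$$
Hence (1) holds if some $\bar D_a=1$.

Suppose that no $\bar D_a$ equals $1$. Then neither $z$ nor $z'$ is a jump, since a jump there to level $a$ would give $\bar D_a=1$. Let $b$ be the common value of the skeleton at $z$ and $z'$. We have $\nu(z')=b$, and $\nu(z)=b$ unless $\nu(z)\in P$. It remains to show that every $D_a\ge0$. The skeleton is at most $b$ on the $L$-blocks and at least $b$ on the $U$-blocks.

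- Let $a\le b$. A jump in $U_a$ would make the skeleton at least $b+1$ on the later block $U_{b+1}$, giving $\bar D_{b+1}=1$. So $U_a$ has no jump, $\nu\ge b\ge a$ on $U_a$, and $D_a\ge0$.
- Let $a>b$. A jump in $L_a$ would force $b\ge2$ and make the skeleton less than $b$ on the earlier block $L_b$, giving $\bar D_b=1$. So $L_a$ has no jump, $\nu\le b<a$ on $L_a$, and $D_a\ge0$. ∎

### 3.2 Compliance-aware Thompson sampling

Fix a menu $S$, a distribution $q$ on $S$, a reference population $\bar\pi$, and a population $\pi^z$ for each $z\in S$, all with binary outcomes. Let $\bar Q_x$ and $Q^z_x$ be the resulting laws of the pair (treatment, reward) when $x$ is recommended. Let $\bar\mu(x)$ and $\mu^z(x)$ be the mean rewards. With $\mathrm{Hel}^2(Q,Q')=\sum_o(\sqrt{Q(o)}-\sqrt{Q'(o)})^2$, define
$$V(z)=\sum_xq(x)\,\mathrm{TV}(Q^z_x,\bar Q_x)^2,\qquad g(z)=\mathrm{Hel}^2(Q^z_z,\bar Q_z).$$
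Set $\kappa=0$ in type I and $\kappa=1$ in type II.

**Lemma 3 (regret is paid for by information).** *In types I and II there is a $C$ such that, with $K(\varepsilon)=C\varepsilon^{-(m-1)}\log^{\kappa(m-1)}(e/\varepsilon)$, all $\varepsilon\in(0,1]$ and $\gamma>0$ satisfy*
$$\mathbb E_{z\sim q}\big[\mu^z(z)-\bar\mu(z)\big]\le\varepsilon+\frac{K(\varepsilon)}\gamma+\mathbb E_{z\sim q}\big[\gamma V(z)+2\kappa g(z)\big].$$

The Appendix derives this from Lemma 2. We combine it with the information-theoretic analysis of Russo and Van Roy (2016) and with minimax duality, as in Bubeck et al. (2015). Type II needs a second potential besides entropy. Other potentials were used in this way by Lattimore and Szepesvári (2019) and Bubeck and Sellke (2020).

> **Algorithm 1** `AwareThompson`
>
> **Input:** a prior on sequences of $T$ patients. Let $z^*$ be the best recommendation in hindsight.
>
> **For** $t=1,\dots,T$:
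> 1. Compute the posterior law $q_t$ of $z^*$ given $(c_i,a_i,r_i)_{i<t}$.
> 2. Recommend $c_t\sim q_t$ and observe $(a_t,r_t)$.

**Proposition 1.** *The upper bounds of Theorem 1 for types I and II hold.*

*Proof.* The learner may replace each reward by a Bernoulli variable with that mean, so it suffices to treat binary outcomes. On a fixed menu there are then finitely many patient sequences and finitely many deterministic algorithms. By the minimax theorem, it suffices to bound the expected regret of `AwareThompson` under every prior.

On round $t$, let $\bar\pi$ be the law of the current patient given the history. Let $\pi^z$ be its law given also $z^*=z$, with $\pi^z=\bar\pi$ if $q_t(z)=0$. The conditional expected regret of the round is the left side of Lemma 3 with $q=q_t$. The information gained about $z^*$ is
$$\sum_{z,x}q_t(z)q_t(x)\,\mathrm{KL}(Q^z_x\,\|\,\bar Q_x)\ge2\,\mathbb E_{z\sim q_t}V_t(z),$$
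by Pinsker's inequality. The expected gains sum to at most $\log k$. Summing Lemma 3 and optimizing $\gamma$ bounds the regret by
$$\varepsilon T+\sqrt{2K(\varepsilon)T\log k}+2\kappa\Gamma,\qquad \Gamma=\mathbb E\sum_{t,z}q_t(z)g_t(z).\tag{2}$$
In type I take $\varepsilon=(\log k/T)^{1/(m+1)}$. In type II take $\varepsilon=(\log^mT/T)^{1/(m+1)}$ and use $k\le T$. If $\varepsilon>1$ the claimed bound is trivial. Otherwise the first two terms of (2) are at most $C\varepsilon T$, as required.

It remains to bound $\Gamma$. Fix $z$, and set
$$\phi_t=\log(1+Tq_t(z)),\qquad\lambda=\frac{Tq_t(z)}{1+Tq_t(z)}.$$
If $c_t=x$ and $o$ is observed, then $q_{t+1}(z)=q_t(z)Q^z_x(o)/\bar Q_x(o)$. The conditional expectation of $\phi_t-\phi_{t+1}$ given $c_t=x$ is therefore
$$\mathrm{KL}\big(\bar Q_x\,\big\|\,(1-\lambda)\bar Q_x+\lambda Q^z_x\big)\ge0 .$$
If $q_t(z)\ge1/T$, then $\lambda\ge1/2$, and for all $u,v\ge0$ that are not both zero,
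$$\big|\sqrt{(1-\lambda)u+\lambda v}-\sqrt u\big|\ge\frac{\lambda|v-u|}{2(\sqrt u+\sqrt v)}\ge\frac14\big|\sqrt v-\sqrt u\big|.$$
Since $\mathrm{KL}\ge\mathrm{Hel}^2$, and $c_t=z$ with probability $q_t(z)$, the expected decrease of $\phi$ on such a round is at least $q_t(z)g_t(z)/16$.

The potentials are nonnegative. By concavity, their initial values sum over $z$ to at most $k\log(1+T/k)$. Terms with $q_t(z)<1/T$ contribute at most $2k$ to $\Gamma$, because $g\le2$. Thus
$$2\Gamma\le32k\log(1+T/k)+4k\le38k\log(1+T/k).\qquad∎$$

### 3.3 Contexts

Suppose that each patient arrives with a context from a finite set, which the learner sees before choosing. The learner competes with a finite class $\Pi$ of at least two policies, each mapping contexts to recommendations. Its menu consists of the recommendations that these policies use.

**Corollary 1.** *In type I the minimax regret is at most $C\,T^{m/(m+1)}(\log|\Pi|)^{1/(m+1)}$, however many recommendations the policies use. In types II and III, some class of at most $T$ policies forces regret $\Omega(T)$.*

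*Proof.* Repeat the proof of Proposition 1, with $q_t$ the posterior law of the best policy's recommendation for the current context. By data processing, the information gained about that recommendation is at most the information gained about the best policy. The latter sums to at most $\log|\Pi|$. For the converse, use constant policies and Theorem 1 with $k=T$. ∎

## 4 Hard Populations

Throughout this section patients are i.i.d. and $T\ge2$. We use the bound $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+\Delta))\le4\Delta^2$ for $0\le\Delta\le\frac14$. Whenever we take an $(a,b)$-star, we obtain it by deleting one element from a longer star. The word consisting only of $a$'s then also occurs.

### 4.1 Hiding the best recommendation

The next lemma is the standard argument of Auer et al. (2002). It applies to either kind of feedback.

**Lemma 4.** *Let $|S|=n\ge2$ and $\Delta\le\frac18\sqrt{n/T}$, and let $(\bar Q_x)_{x\in S}$ be feedback laws. Suppose that for each $z\in S$ there is a population in which $z$ is better than every other recommendation by $\Delta$, the feedback at each $x\ne z$ has law $\bar Q_x$, and the feedback at $z$ has a law $Q$ with $\mathrm{KL}(\bar Q_z\|Q)\le8\Delta^2$. Then every algorithm has regret at least $\Delta T/4$ on one of these populations.*

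*Proof.* Let $N_z$ count the rounds on which $z$ is chosen. Let $\bar{\mathbb E}$ and $\mathbb E_z$ refer to the laws $\bar Q$ and to population $z$. The chain rule and Pinsker's inequality give
$$\mathbb E_zN_z\le\bar{\mathbb E}N_z+2\Delta T\sqrt{\bar{\mathbb E}N_z}.$$
The average over $z$ is at most $T/n+2\Delta T\sqrt{T/n}\le3T/4$. ∎

**Proposition 2.** *For $2\le k\le T$, every structure has $R_{\rm chosen}\ge\sqrt{kT}/32$. In type III the same bound holds for $R_{\rm aware}$.*

*Proof.* Put $\Delta=\frac18\sqrt{k/T}$. For each kind of pattern $x_1,\dots,x_k$ we give a population that favors $x_i$, and apply Lemma 4. All outcomes are Bernoulli.

*Star.* Every patient has behavior $a^{i-1}ba^{k-i}$, and $y(a),y(b)$ have means $\frac12,\frac12+\Delta$.

*Ladder.* Half of the patients have behavior $a^{i-1}b^{k-i+1}$, and their $y(a),y(b)$ have means $\frac12-\Delta,\frac12+\Delta$. The others have behavior $a^ib^{k-i}$, with the two means exchanged.

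In both cases the reward has mean $\frac12+\Delta$ at $x_i$ and $\frac12$ elsewhere. By Lemma 1, this proves the claim for `Chosen`.

*Masked star.* Set $y(a)=0$ and $y(b)=1$. Use the behaviors $b^k$, $a^{i-1}ba^{k-i}$ and $a^k$ with probabilities $\frac12$, $\Delta$ and $\frac12-\Delta$. The reward means are as before, and the treatment is a function of the reward.

*Defiant ladder.* For each patient, draw an edge $(a,b)$ of the cycle uniformly and use the ladder population for that edge. The reward means are as before. At every recommendation, the treatment is uniform on the cycle and independent of the reward.

In the last two cases, observing the treatment does not change the divergences in Lemma 4. ∎

**Proposition 3.** *If $\mathcal C$ has large stars, then $R_{\rm aware}\ge\frac1{48}k\log(1+T/k)$ for all $k\ge2$.*

*Proof.* Take a star of length $k$, let $\nu_i$ spell $a^{i-1}ba^{k-i}$, and set $y(a)=0$, $y(b)=1$. In every population, one third of the patients have behavior $\nu_1$. The remaining patients have behavior $a^k$ in population $0$, and $\nu_i$ in population $i\ge2$.

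Let an algorithm have regret at most $R$ on all of these, and put $n=6R/(k-1)$. In population $0$, each use of an $x_i$ with $i\ge2$ costs $\frac13$. By Markov's inequality, some such $x_i$ is used at most $n$ times with probability at least $\frac12$. In population $i$, each use of $x_i$ reproduces the feedback of population $0$ with probability $\frac13$, and all other feedback laws agree. The same event therefore has probability at least $3^{-n}/2$ there.

If $n\le T/2$, it follows that $kn/6\ge R\ge T3^{-n}/12$, and so
$$1+T/k\le1+2n3^n\le e^{4n}.$$
If $n>T/2$, then $1+T/k\le e^{4n}$ is immediate. In both cases $R\ge kn/12\ge\frac1{48}k\log(1+T/k)$. ∎

### 4.2 The exponent of the horizon

**Lemma 5 (hidden pairs).** *Let $|S|=n\ge2$, and let some behavior equal $b$ throughout $S$. Suppose that for each $z\in S$ there is a list of $\ell\ge2$ behaviors such that:*

1. *for each $x\in S$, the multiset of treatments that the list takes at $x$ does not depend on $z$;*
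2. *two entries $\nu^+,\nu^-$ satisfy $\mathbb 1[\nu^+(x)=b]-\mathbb 1[\nu^-(x)=b]=\mathbb 1[x=z]$ on $S$.*

*Then the compliance-aware minimax regret on $S$ is at least $\min\{T/(16\ell),\sqrt{nT}/32\}$.*

*Proof.* Put $\Delta=\min\{\frac1{4\ell},\frac18\sqrt{n/T}\}$. In population $z$, half of the patients always take $b$, and the rest follow a uniform entry of the list for $z$. All outcomes are fair coins, except that $y(b)$ has mean $\frac12\pm2\ell\Delta$ for the entries $\nu^\pm$.

The treatment laws do not depend on $z$. Given the treatment, the reward is a fair coin, with one exception. When $z$ is recommended and $b$ is taken, its mean is $\frac12+\Delta/p$, where $p=p_z(b)\ge\frac12$. Take $\bar Q$ to have the same treatment laws and fair rewards. The divergence at $z$ is at most $p\cdot4(\Delta/p)^2\le8\Delta^2$, so Lemma 4 applies. ∎

The next bound is a version of the bump construction for Lipschitz bandits (Kleinberg, 2004).

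**Proposition 4.** *Every structure has $R_{\rm aware}\ge\frac1{48}\min\{\sqrt{kT},T^{2/3}\}$ for $k\ge2$.*

*Proof.* Let $n=\min\{k,\lceil T^{1/3}\rceil\}$, and take a ladder or star of length $n$. For a ladder, list its $n+1$ words. The pair for $x_i$ is $a^{i-1}b^{n-i+1}$ and $a^ib^{n-i}$. For a star, list its $n$ words and $a^n$. The pair for $x_i$ is $a^n$ and $a^{i-1}ba^{n-i}$, with $a$ playing the role of $b$ in Lemma 5. In both cases $\ell=n+1\le3T^{1/3}$. ∎

With more treatments, a population can be rearranged to single out one point of a grid without changing any treatment rate.

**Theorem 2 (the exponent is sharp).** *For every $m\ge2$ there are a structure of type I and a structure of type II such that*
$$R_{\rm aware}(k,T)\ge\frac{T^{m/(m+1)}}{64m}\qquad\text{whenever }k\ge\lceil T^{1/(m+1)}\rceil^{m-1}.$$

*Proof.* Let $d=m-1$, name the treatments $0,\dots,d$, and let $\mathcal X=\mathbb Z^d$. For a behavior $\omega$, a coordinate $j$ and an integer $s$, define
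$$[\omega]_{j,s}(x)=\begin{cases}0&x_j<s,\\ \omega(x)&x_j=s,\\ j&x_j>s.\end{cases}$$
Let $\mathcal C_0$ contain only the constant behavior $\mathbf 0$. Put $\mathcal C_j=\mathcal C_{j-1}\cup\{[\omega]_{j,s}:\omega\in\mathcal C_{j-1},\,s\in\mathbb Z\}$ and $\mathcal C=\mathcal C_d$. The thresholds $[\mathbf 0]_{j,s}$ distinguish all recommendations.

*The structure has type I.* By Ramsey's theorem, any long enough sequence has a subsequence of length four on which each coordinate is constant or strictly monotone. By induction on the construction, a nonconstant word on such a subsequence has one of two forms. It is $0^\alpha c\,j^\beta$ with coordinate $j$ increasing, or $j^\beta c\,0^\alpha$ with coordinate $j$ decreasing. Here $c$ is a single letter or is absent.

The word $abaa$ has neither form, so the subsequence is not a star. If $aabb$ occurs with $a\neq b$, then $(a,b)=(0,j)$ with $j$ increasing, or $(a,b)=(j,0)$ with $j$ decreasing. These pairs contain no cycle, so the subsequence is not a defiant ladder.

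*The lower bound.* Let $n=\lceil T^{1/(m+1)}\rceil$ and $S=[n]^d$. Call $([\mathbf 0]_{j,s})_{s\in[n]}$ *row $j$*. For $\omega\in\mathcal C_{j-1}$, the exchange
$$\omega,\ [\mathbf 0]_{j,1},\dots,[\mathbf 0]_{j,n}\quad\longmapsto\quad\mathbf 0,\ [\omega]_{j,1},\dots,[\omega]_{j,n}$$
preserves the multiset of treatments at every $x\in S$. Indeed, at $x$ it only swaps the values of the first entry and of the entry with $s=x_j$.

Start from the list containing $[\mathbf 0]_{1,s}$ for $0\le s\le n$ and two copies of each row $2,\dots,d$. Its length is $\ell\le2dn$. Given $z\in S$, begin with $\omega=[\mathbf 0]_{1,z_1-1}$. For $j=2,\dots,d$, exchange $\omega$ with the first copy of row $j$, and continue with the new entry $[\omega]_{j,z_j}$. The final entry $\nu^+$ takes treatment $1$ exactly when $x_1\ge z_1$ and $x_j=z_j$ for all $j\ge2$.

Do the same with $[\mathbf 0]_{1,z_1}$ and the second copies. The resulting entry $\nu^-$ takes treatment $1$ exactly when $x_1>z_1$ and $x_j=z_j$ for all $j\ge2$. Finally, $[\mathbf 0]_{1,0}$ equals $1$ throughout $S$. Lemma 5 gives regret at least
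$$\min\Big\{\frac{T}{32dn},\ \frac{\sqrt{n^dT}}{32}\Big\}\ge\frac{T^{m/(m+1)}}{64m}.$$

*Type II.* Add infinitely many new recommendations, at which the old behaviors take $0$. For each new recommendation, add a behavior that takes $1$ there and $0$ everywhere else. This creates large stars. At least half of any pattern lies in the old part or in the new part, and neither part has large masked stars or large defiant ladders. The menu $S$ is still available, so the lower bound persists. ∎

## 5 Conclusions

The worst-case value of observing compliance is decided by which behaviors can coexist. It is lost exactly when defiers can cancel compliers along arbitrarily long ladders, or always-takers can mask arbitrarily large stars. In every other case it changes how regret depends on the number of recommendations, whatever the confounding.

The results have three limitations. They concern the hardest menu of each size, and a particular menu may be easier. The prior-free algorithms come from the minimax theorem, are not claimed to be efficient, and have constants $C$ that depend on a Ramsey number. For $m\ge3$, we place the exponent of an individual type I structure between $2/3$ and $m/(m+1)$, but do not determine it.

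## Appendix: Proof of Lemma 3

The sampling argument is in the spirit of the star-number bounds of Foster et al. (2021, Section 6.2). Write
$$\rho(z,x)=\mathrm{TV}(Q^z_x,\bar Q_x),\qquad f(z)=\mu^z(z)-\bar\mu(z)-2\kappa g(z),$$
so that $f(z)\le\rho(z,z)\le1$. For $\tau\in(0,1]$ let $A_\tau=\{z:f(z)-\gamma V(z)>\tau\}$. We will show that
$$q(A_\tau)\le\frac{K(\tau)}{\gamma\tau}.\tag{3}$$
This suffices because, for $m\ge2$,
$$\mathbb E_q[f-\gamma V]\le\varepsilon+\int_\varepsilon^1q(A_\tau)\,d\tau\le\varepsilon+\frac{K(\varepsilon)}\gamma.$$

Let $\bar p_x$ and $p^z_x$ be the treatment laws under $\bar\pi$ and $\pi^z$. Put $\eta=1/(25m^4)$ and $\delta=\eta\tau$. Call $B\subseteq A_\tau$ a *cell* if:

- $\mathrm{TV}(\bar p_u,\bar p_v)\le\delta$ for all $u,v\in B$; and
- in type II, for each treatment $a$, either $\bar p_u(a)\le\delta$ for all $u\in B$, or some behavior equals $a$ throughout $B$.

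**Step 1: every cell has $q(B)\le\Lambda:=H^2/(\eta^2\gamma\tau)$**, where $H$ is the constant of Lemma 2.

Suppose not, and draw $z_1,\dots,z_H$ independently from $q$ conditioned on $B$. On $A_\tau$ we have $f>\tau$ and $V<f/\gamma<f^2/(\gamma\tau)$. For $i\ne j$, Markov's inequality gives
$$\Pr\big[\rho(z_i,z_j)>\eta f(z_i)\ \big|\ z_i\big]\le\frac{V(z_i)}{q(B)\,\eta^2f(z_i)^2}<\frac1{H^2}.$$
So for some outcome, $\rho(z_i,z_j)\le\eta f(z_i)$ for all $i\ne j$. These points are distinct, since $\rho(z,z)\ge f(z)>\eta f(z)$.

Apply Lemma 2 to the set $Z$ of these points, obtaining $z,z'$ and $P$. Put $\beta=\eta f(z)>\delta$. Property 1 of that lemma and the definition of a cell give $\bar p_u(P)\le m\beta$ for all $u\in Z$. Hence
$$\Pr_{\bar\pi}[\nu(z)\ne\nu(z')]\le(3m+8m^4)\beta .$$
For $u,v\in Z\setminus\{z\}$, the triangle inequality gives $\mathrm{TV}(p^z_u,p^z_v)\le3\beta$ and $p^z_u(P)\le(m+1)\beta$. We also have $p^z_z(P)\le2m\beta+2\kappa g(z)$. In type I this holds because $P$ is empty. In type II it follows from $\sqrt{p^z_z(P)}\le\sqrt{\bar p_z(P)}+\sqrt{g(z)}$. Hence
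$$\Pr_{\pi^z}[\nu(z)\ne\nu(z')]\le2\kappa g(z)+(8m+8m^3+8m^4)\beta .$$
In any population, the mean rewards of $z$ and $z'$ differ by at most $\Pr[\nu(z)\ne\nu(z')]$. Also $|\mu^z(z')-\bar\mu(z')|\le\rho(z,z')\le\beta$. Passing from $\mu^z(z)$ to $\bar\mu(z)$ through $\mu^z(z')$ and $\bar\mu(z')$ gives
$$f(z)\le(1+11m+8m^3+16m^4)\beta\le22m^4\beta<f(z),$$
a contradiction.

**Step 2: covering $A_\tau$.** Put $\sigma=\delta/m$. For $u\in A_\tau$, record a most likely treatment $a^*$ under $\bar p_u$, together with the integers $i_a=\lfloor\bar p_u(a)/\sigma\rfloor$ for $a\ne a^*$. Points with the same record form a *box*. Within a box, treatment laws differ by at most $(m-1)\sigma\le\delta$ in total variation.

In type I every box is a cell, so $q(A_\tau)\le m(1+1/\sigma)^{m-1}\Lambda$. This is (3).

In type II, fix a box $B$ and let $J=\{a^*\}\cup\{a:i_a\ge1\}$. Draw independent behaviors $\nu_a$ from $\bar\pi$, one for each $a\in J$. The set
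$$B'=\{u\in B:\nu_a(u)=a\text{ for all }a\in J\}$$
is always a cell, and it contains each $u\in B$ with probability at least $\frac1m\prod_{i_a\ge1}i_a\sigma$. Since $\mathbb E\,q(B')\le\Lambda$, we get
$$q(B)\le m\Lambda\prod_{i_a\ge1}\frac1{i_a\sigma}.$$
Summing over boxes gives
$$q(A_\tau)\le m^2\Lambda\Big(1+\sum_{1\le i\le1/\sigma}\frac1{i\sigma}\Big)^{m-1}\le m^2\Lambda\Big(1+\frac{\log(e/\sigma)}\sigma\Big)^{m-1},$$
which is (3). ∎
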